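# Policy Learning without a Policy Class: Minimax Regret for Inequality, Inequality of Opportunity and Intergenerational Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terschuur (2025) learns treatment rules for welfare functions that value equality, equality of opportunity or intergenerational mobility. His regret is measured against the best rule in a class of limited VC dimension. I determine the cost of competing with all measurable rules instead.

Consider a randomized experiment of size $n$ with bounded outcomes and a known covariate distribution. Suppose first-step estimates have uniform error at most a known $\delta\ge n^{-1/2}$. The minimax regret is of order $\delta$ for additive welfare and for Gini welfare of opportunities. It is of order $n^{-1/2}+\delta^2$ for Gini welfare of outcomes, provided treatment moves every conditional outcome distribution by at least a fixed amount. It is of order $n^{-1/2}+\delta^{3/2}$ for the welfare that targets a zero Kendall-$\tau$, provided treatment effects are nondegenerate and income is recorded in a fixed number (at least ten) of brackets. For smooth continuous incomes, this last upper bound loses an arbitrarily small power. No margin condition is assumed. I also give exact rates for $L^m$ first-step errors, $m\ge2$, and rates up to logarithms under Hölder smoothness.

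**JEL Classification:** C14; C21; C44; D31; D63

## 1 Introduction

A planner who searches over shallow decision trees may find the best tree and still be far from the best rule. Enlarging the class narrows that gap but makes the search noisier. For the average outcome, this trade-off cannot be escaped without further assumptions. It is natural to expect distributional objectives to make it worse.

Terschuur (2025) studies Social Welfare Functions (SWFs) defined by pairwise comparisons. His leading cases are inequality, Inequality of Opportunity (IOp) and Intergenerational Mobility (IGM). His Theorem 1 bounds regret within a class $\Pi$ by a term of order $\sqrt{VC(\Pi)/n}$. In his application, the fitted tree lowers the Kendall-$\tau$ between parental and child income to $0.086$, against a target of zero. The theory does not say whether the gains from richer rules can be learned.

I show that the answer differs across the three SWFs. Let $\delta$ bound the error of the first steps. With a known covariate distribution and propensity score, the minimax regret against all rules has the following order.

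| SWF | Uniform error $\delta$ | $L^2$ error $\delta$ |
|---|---|---|
| Additive, IOp | $\delta$ | $\delta$ |
| IGM, target zero, Condition M(a) | $n^{-1/2}+\delta^{3/2}$ | $n^{-1/2}+\delta^{6/5}$ |
| Inequality, Condition G | $n^{-1/2}+\delta^{2}$ | $n^{-1/2}+\delta^{4/3}$ |

Conditions G and M are stated in Section 4.2. They ask that treatment effects be nondegenerate, and M(a) also takes income to be bracketed. They do not improve the first row, and without them every row has order $\delta$. With them, uniform first-step errors of order $n^{-1/4}$ for inequality and $n^{-1/3}$ for IGM suffice for root-$n$ regret against all rules. No slower rates suffice.

The reason is that pairwise welfare is quadratic in the rule. Take two nearly optimal rules and reassign, in two opposite ways, the people on whom they disagree. The linear effects cancel. Since neither reassignment can gain much, the difference between the two rules must nearly maximize the quadratic term on its own support. Few rules can be related pairwise in this way, so the plausible optimal rules already form a small class.

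The hard case is IGM. Its quadratic form is indefinite, has infinite rank, and has a kernel that vanishes on the diagonal. Under Condition M, the planner can even be indifferent at the margin about every individual (Section 5). The main technical step bounds the positive part of this form from below, using the fact that ordering people by parental income produces a Volterra operator.

The regret criterion follows Manski (2004). Kitagawa and Tetenov (2018) and Athey and Wager (2021) treat additive welfare over VC classes. Kitagawa and Tetenov (2021), Fan, Qi and Xu (2025) and Terschuur (2025) treat distributional welfare over such classes. Mbakop and Tabord-Meehan (2021) and, for nonlinear welfare, Ai, Wu and Zhang (2026) reach larger classes through sieves, trading approximation error against complexity.

Faster rates usually come from an assumed margin condition, as in Audibert and Tsybakov (2007), Qian and Murphy (2011) and Luedtke and Chambaz (2017). The powers of $\delta$ above are those that additive welfare would have under margin exponents $1/2$ and $1$. To my knowledge, they have not been obtained from the pairwise structure of welfare.

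Several ideas are borrowed. The minimax formulation with a given first step follows Balakrishnan, Kennedy and Wasserman (2023). The screening inequality has the form of Ekeland's (1974) variational principle. The idea that stability under pair interactions limits near-ties is familiar from the Coulomb gap of Efros and Shklovskii (1975). Relations between the symmetric and antisymmetric parts of Volterra operators are classical (Gohberg and Krein, 1970).

Section 2 introduces the SWFs and Section 3 the procedure. Section 4 gives the upper and lower bounds, and Section 5 illustrates the conditions. Proofs are collected in the Appendix.

## 2 Welfare functions and their interactions

Let $Y(0),Y(1)\in[0,1]$ be potential outcomes, $D$ a binary treatment and $X\in\mathbb R^k$ covariates with law $P$. We observe $n\ge4$ independent copies of $(Y(D),D,X)$. Let $e(x)=\mathbb P(D=1\mid X=x)$. Integrals over covariates are with respect to $P$ unless another measure is shown.

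**Assumption 1.** (i) $(Y(0),Y(1))\perp D\mid X$, and $e(x)\in[\kappa,1-\kappa]$ for some $\kappa>0$. (ii) $P$ is known. The first covariate $x_1$, the rank of parental income, is uniform on $[0,1]$.

Write $F_{a,x}$ for the law of $Y(a)$ given $X=x$, and $\gamma_a(x)$ for its mean. Let $\Delta_x=F_{1,x}-F_{0,x}$. I identify measures with their distribution functions.

A *rule* is a measurable map $\pi:\mathbb R^k\to\{0,1\}$, and $d(\pi,\pi')=P(\pi\ne\pi')$. Regret is $W^*-W(\pi)$, where $W^*$ is the supremum of welfare over all rules.

Let $g$ be symmetric in the two individuals, with $|g|\le1$. Define
$$\varphi_{ab}(x,x')=\iint g(y,x,y',x')\,F_{a,x}(dy)F_{b,x'}(dy'),\qquad W(\pi)=\sum_{a,b\in\{0,1\}}\iint\varphi_{ab}\,\pi_{ab}.\tag{2.1}$$
Here $\pi_{11}(x,x')=\pi(x)\pi(x')$, $\pi_{10}(x,x')=\pi(x)(1-\pi(x'))$, and so on.

The same formula defines $W(p)$ for $[0,1]$-valued $p$. Its quadratic part is
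$$Q(v)=\iint(\varphi_{11}-\varphi_{10}-\varphi_{01}+\varphi_{00})(x,x')\,v(x)v(x'),$$
so that
$$W(p+v)+W(p-v)=2W(p)+2Q(v).\tag{2.2}$$
For a measurable set $B$, let $Q^*(B)=\sup\{Q(v):|v|\le1_B\}$.

**Example 1 (Inequality).** The Gini SWF has $g=\min(y,y')$. Since $\min(y,y')=\int_0^11\{y>u\}1\{y'>u\}\,du$,
$$Q(v)=\Big\|\int v(x)\Delta_x\Big\|_{L^2[0,1]}^2.\qquad\blacksquare$$

**Example 2 (IGM).** With $g=\operatorname{sgn}(x_1-x_1')\operatorname{sgn}(y-y')$, formula (2.1) gives the Kendall coefficient $\tau(\pi)$. The SWF is $-|\tau(\pi)-t|$ for a target $t\in[-1,1]$. For signed measures, define the antisymmetric form
$$[\nu,\nu']=\iint\operatorname{sgn}(y-y')\,\nu(dy)\nu'(dy').$$
The quadratic part of $\tau$ is
$$Q(v)=\iint\operatorname{sgn}(x_1-x_1')\,[\Delta_x,\Delta_{x'}]\,v(x)v(x').\qquad\blacksquare$$

**Example 3 (Additive and IOp).** Let $\gamma_\pi(x)=\gamma_{\pi(x)}(x)$. Additive welfare is $\int\gamma_\pi$. The IOp Gini SWF is $\iint\min(\gamma_\pi(x),\gamma_\pi(x'))$. For both, the nuisance parameter is $(\gamma_0,\gamma_1)$. $\blacksquare$

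## 3 Policy learning over all rules

Let $\hat\varphi_{ab}\in[-1,1]$ and $\hat e\in[\kappa,1-\kappa]$ be first steps trained on separate data. I treat them as fixed. Let $\widetilde W$ be (2.1) with $\hat\varphi$ in place of $\varphi$. The procedure uses constants $\delta,\theta,r$, which are set in Section 4.

**Step 1.** Keep the rules that the first step cannot exclude as optimal:
$$\mathcal C=\big\{\pi:\ \widetilde W(\pi')\le\widetilde W(\pi)+9\delta\max(d(\pi,\pi'),r)^\theta\ \text{ for every rule }\pi'\big\}.$$

**Step 2.** Take a maximal $r$-separated subset $\hat\Pi$ of $\mathcal C$. Here *$r$-separated* means that distinct members are at distance at least $r$.

**Step 3.** Let $\hat\pi$ maximize Terschuur's locally robust criterion over $\hat\Pi$:
$$\hat W_n(\pi)=\frac1{n(n-1)}\sum_{i\ne j}\sum_{a,b}\hat\Gamma^{ab}_{ij}\,\pi_{ab}(X_i,X_j),$$
$$\hat\Gamma^{ab}_{ij}=\hat\varphi_{ab}(X_i,X_j)+\frac{1\{D_i=a,D_j=b\}}{\hat e_a(X_i)\hat e_b(X_j)}\big(g(Y_i,X_i,Y_j,X_j)-\hat\varphi_{ab}(X_i,X_j)\big).$$
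Here $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$.

Under the assumptions below, $\hat\Pi$ is finite. If it is not, set $\hat\pi=0$. The procedure establishes what is statistically attainable; I do not claim that it is computationally efficient.

## 4 Statistical guarantees

Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters in the conditions, and never on $n$, $\delta$ or $\delta_e$.

### 4.1 Conditions on the nuisance estimators

**Assumption 2.** For known $m\in[2,\infty]$ and $\delta\in[n^{-1/2},1]$,
$$\max_{a,b}\|\hat\varphi_{ab}-\varphi_{ab}\|_{L^m(P\otimes P)}\le\delta.$$
In Example 3, the requirement is instead $\max_a\|\hat\gamma_a-\gamma_a\|_{L^m(P)}\le\delta$.

Put $\theta=1-1/m$ and $\delta_e=\|\hat e-e\|_{L^2(P)}$. Terschuur (2025) uses the norm with $m=2$.

### 4.2 Conditions on the interactions

Call two rules *aligned* if
$$Q(\pi-\pi')\ge\tfrac12Q^*(\{\pi\ne\pi'\}).$$
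The next assumption replaces the restriction on VC dimension. It involves only the quadratic part of welfare.

**Assumption 3.** There are known $q\ge2$ and $c_0\in(0,1]$, and some $C_0$, such that:

(i) $Q^*(B)\ge c_0P(B)^q$ for every $B$.

(ii) For each $\epsilon\in(0,1]$, any family of pairwise aligned rules with pairwise distances in $[\epsilon,4\epsilon]$ has at most $\exp(C_0\epsilon^{-3/4})$ members.

In the two examples, both parts follow from primitive conditions.

**Example 1 (Inequality, cont.).** *Condition G* is that $\|\Delta_x\|_{L^2[0,1]}\ge c_1>0$ for all $x$.

**Proposition 4.1.** *Under Assumption 1 and Condition G, the Gini SWF satisfies Assumption 3 with $q=2$.* $\blacksquare$

**Example 2 (IGM, cont.).** *Condition M* is that, for some $c_1>0$,
$$\iint_{B\times B}\big|[\Delta_x,\Delta_{x'}]\big|\ge c_1P(B)^3\quad\text{for every }B,\tag{4.1}$$
and that one of the following holds:

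(a) The outcomes lie in a set of at most $J_0$ points.

(b) Each $F_{a,x}$ has a density on $[0,1]$ whose $l$-th derivative is bounded by a constant $L_l$, for every $l\ge0$.

Since $[\Delta_x,\Delta_x]=0$, the integrand in (4.1) vanishes on the diagonal. The cube is the order obtained when it vanishes linearly in parental rank. No smoothness in $x$ is required.

**Proposition 4.2.** *Under Assumption 1 and Condition M, both $\tau$ and $-\tau$ satisfy Assumption 3. One can take $q=3$ in case (a), and any $q>3$ in case (b).* $\blacksquare$

### 4.3 Upper bounds

Set $r=(136\delta/c_0)^{1/(q-\theta)}$. The first lemma shows that screening leaves a small class containing a good rule.

**Lemma 1.** *Under Assumptions 1–3, every $\epsilon$-separated subset of $\mathcal C$ with $\epsilon\ge r$ has at most $\exp(3C_0\epsilon^{-3/4})$ members. Moreover,*
$$W^*-\max_{\pi\in\hat\Pi}W(\pi)\le18\delta r^\theta.$$

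The second is a standard chaining bound.

**Lemma 2.** *Let $\Pi$ be a fixed class with $\log|\Pi|\le Cn^{3/8}$. Suppose its $\epsilon$-separated subsets have log-cardinality at most $C\epsilon^{-3/4}$, for every $\epsilon\in(0,1]$. Under Assumptions 1 and 2,*
$$\mathbb E\max_{\pi\in\Pi}|\hat W_n(\pi)-W(\pi)|\le C'(n^{-1/2}+\delta\delta_e).$$

**Theorem 1.** *For a SWF of the form (2.1), Assumptions 1–3 imply*
$$\mathbb E[W^*-W(\hat\pi)]\le C\Big(n^{-1/2}+\delta^{\frac q{q-1+1/m}}+\delta\delta_e\Big).$$

**Corollary 1.** *Under Assumptions 1 and 2 and Condition M, the same bound is attainable for the IGM SWF, for every target $t$, with $q$ as in Proposition 4.2.*

### 4.4 Lower bounds

Now let $P$ be uniform on $[0,1]^k$, and let $e=1/2$ be known. For a given SWF and class of laws, define
$$\mathcal R_n(\delta,m)=\sup_{\text{first steps}}\ \inf_{\hat\pi}\ \sup_{\text{laws}}\ \mathbb E[W^*-W(\hat\pi)].$$
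The infimum covers all procedures. The inner supremum covers the laws in the class for which Assumption 2 holds.

**Theorem 2.** *Let $c_1$ be below a positive constant depending only on $k$, and let $J_0\ge10$. For $m\in[2,\infty]$ and $n^{-1/2}\le\delta\le1$:*

*(i) For the IGM SWF with any target $t\le0$, under Condition M(a),*
$$\mathcal R_n(\delta,m)\asymp n^{-1/2}+\delta^{3/(2+1/m)}.$$
*The lower bound also holds under M(b), if the $L_l$ are large enough.*

*(ii) For the Gini SWF, under Condition G,*
$$\mathcal R_n(\delta,m)\asymp n^{-1/2}+\delta^{2/(1+1/m)}.$$

*(iii) For the additive and IOp SWFs, $\mathcal R_n(\delta,m)\asymp\delta$, whether or not G and M(a) are imposed.*

*(iv) If (4.1) is dropped from (i), or Condition G from (ii), the order becomes $\delta$.*

The proof also shows that a second step is needed. In (i) and (ii), procedures that use only the first steps have minimax regret of order $\delta$.

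The lower bounds do not depend on treating the first step as a black box. Suppose none is supplied. Suppose instead that $x\mapsto F_{a,x}(y)$ lies in a Hölder ball of smoothness $s>0$ and sufficiently large fixed radius, for all $a$ and $y$.

**Corollary 2.** *Let $\chi=3/2$ for IGM with $t\le0$ under M(a), $\chi=2$ for Gini welfare under G, and $\chi=1$ for additive and IOp welfare. With $c_1,J_0$ as in Theorem 2 and $n$ large, the minimax regret over the Hölder model lies between*
$$c\big(n^{-1/2}+n^{-\chi s/(2s+k)}\big)\quad\text{and}\quad C\big(n^{-1/2}+(n/\log n)^{-\chi s/(2s+k)}\big).$$

Thus root-$n$ regret for IGM is attainable if $s>k$ and unattainable if $s<k$. For inequality, the threshold is $k/2$. For additive and IOp welfare, no finite smoothness suffices. I do not settle the logarithmic factors.

## 5 Illustration

Condition G holds if, at every $x$, treatment changes the conditional mean or the conditional variance by at least a fixed amount. The mean effect may be zero, or close to zero, for everyone.

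Inequality (4.1) can be checked by computing one derivative.

**Proposition 5.1.** *Let $P$ have a bounded density on $[0,1]^k$, and let $x\mapsto\Delta_x$ be continuously differentiable in total variation. If $[\partial_1\Delta_x,\Delta_x]\ne0$ throughout $[0,1]^k$, then (4.1) holds for some $c_1>0$.*

For example, let log earnings in arm $a$ be $N(\mu_a(x),1)$, with $\mu_a$ continuously differentiable. Mapping earnings into $[0,1]$ by $y\mapsto y/(1+y)$ preserves $\tau$ and gives the derivative bounds in M(b).

Let $\Phi$ be the standard normal distribution function, and put $\Lambda(u)=2\Phi(u/\sqrt2)-1$. Then $[F_{a,x},F_{b,x'}]=\Lambda(\mu_a(x)-\mu_b(x'))$, so
$$[\partial_1\Delta_x,\Delta_x]=\partial_1(\mu_0+\mu_1)(x)\,\big\{\Lambda'(0)-\Lambda'(\mu_1(x)-\mu_0(x))\big\}.$$
Condition M therefore holds if the treatment effect is nowhere zero and $\mu_0+\mu_1$ has positive slope in parental rank.

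Condition M does not imply a margin condition. Taking $\psi=0$ in (B.4) below gives a law that satisfies M(a) and has
$$\tau(\pi)=\tfrac1{1500}+2\beta^2\iint|x_1-x_1'|\,\pi(x)\pi(x').$$
For target zero, treating nobody is optimal. Yet the first variation of welfare at that rule is zero for every individual.

## 6 Appendix

### A Auxiliary lemmas

For a bounded antisymmetric kernel $\omega$, write
$$Q(v)=\iint\operatorname{sgn}(x_1-x_1')\,\omega(x,x')v(x)v(x'),\qquad A(B)=\iint_{B\times B}|\omega|.$$

**Lemma A.1.** *Let $\omega(x,x')=\sum_{i,j\le J}\Omega_{ij}z_i(x)z_j(x')$, with $\Omega$ antisymmetric and the $z_i$ bounded. Under Assumption 1(ii), for every $B$:*

*(a) $Q^*(B)\ge(200J^6)^{-3}A(B)$.*

*(b) For every $N\ge1$, there is a partition of $[0,1]$ into intervals $I_1,\dots,I_N$ with*
$$\sum_lA(B\cap\{x_1\in I_l\})\le J^2A(B)/N.$$

**Proof.** Assume $A=A(B)>0$, since otherwise both claims are immediate.

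*Change of density.* The span of the $z_i$ in $L^1(B,P)$ has dimension $J'\le J$. By Auerbach's lemma and the Hahn–Banach theorem, it has a basis $f_1,\dots,f_{J'}$ of unit norm, together with functions $|f_i^*|\le1$ such that $\int_Bf_i^*f_j=1\{i=j\}$.

Write $\omega=\sum c_{ij}f_i\otimes f_j$ on $B\times B$. Integrating against $f_i^*\otimes f_j^*$ shows that $|c_{ij}|\le A$. Put
$$H=\sum_i|f_i|,\qquad d\mu=\frac{H1_B}{J'}\,dP,\qquad w(x,x')=\frac{\omega(x,x')}{A\,H(x)H(x')},$$
with $0/0=0$. Then $\mu$ is a probability measure whose $x_1$-marginal has no atoms. Also
$$|w|\le1,\qquad\iint|w|\,d\mu\,d\mu=J'^{-2}.$$
Choose intervals of $\mu$-mass $1/N$. Each contributes at most $AJ'^2/N^2$, which proves (b).

*A positive eigenvalue.* On $L^2(\mu)$, let $T$ have kernel $w$, and let $S$ have kernel $\operatorname{sgn}(x_1-x_1')w$. Both have operator norm at most one. The operator $T$ is antisymmetric, with rank at most $J$ and trace zero. The operator $S$ is symmetric, and its eigenvalues satisfy
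$$\sum_i\lambda_i^2=\iint w^2\,d\mu\,d\mu\ge J^{-4}.$$

The kernel of $S+T$ is $2w1\{x_1>x_1'\}$. The kernel of its $l$-th power is bounded by $2^l/(l-1)!$, because the $l-1$ intermediate points must be ordered. Hence $S+T$ has no nonzero eigenvalue.

I use two facts about the Carleman determinant (Simon, 2005, Chapter 9). For a Hilbert–Schmidt operator $U$ with eigenvalues $u_i$,
$${\det}_2(I+U)=\prod_i(1+u_i)e^{-u_i}.$$
If $V$ has finite rank, then
$${\det}_2\big((I+U)(I+V)\big)={\det}_2(I+U)\,\det(I+V)\,e^{-\operatorname{tr}((I+U)V)}.$$

Let $\xi=100J^6$, and suppose that every $\lambda_i\le1/(2\xi)$. Take $U=-\xi S$ and $V=-\xi(I-\xi S)^{-1}T$. Then $\|V\|\le2\xi$ and $(I+U)V=-\xi T$. It follows that
$$1={\det}_2(I-\xi(S+T))={\det}_2(I-\xi S)\det(I+V)\le{\det}_2(I-\xi S)\,(1+2\xi)^J.$$
For $u\in[-1/2,\xi]$, we have $u-\log(1+u)\ge u^2/(4\xi)$. Applying this to $u_i=-\xi\lambda_i$ gives
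$$25J^2\le\frac\xi4\sum_i\lambda_i^2\le-\log{\det}_2(I-\xi S)\le J\log(1+200J^6).$$
This is false for every $J\ge1$. So $S$ has an eigenvalue $\lambda>1/(200J^6)$.

Let $f$ be a corresponding real eigenfunction of unit norm. The function $v=\lambda f=Sf$ satisfies $|v|\le1$. Extending it by zero outside $B\cap\{H>0\}$ gives
$$Q(v)=AJ'^2\langle v,Sv\rangle=AJ'^2\lambda^3,$$
which proves (a). $\blacksquare$

The next lemma is a version of Assouad's argument, in the design of Section 4.4. Fix a smooth $\phi:\mathbb R^k\to[0,1]$ that is supported in $(-1/2,1/2)^k$ and equals one on $[-1/4,1/4]^k$. For a box $E=\prod_i[0,\ell_i]\subset[0,1]^k$ and signs $\varepsilon_j$, let
$$f(x)=\lambda\sum_j\varepsilon_j\,\phi(x/h-j),\qquad E_j=E\cap h\big(j+[-\tfrac14,\tfrac14]^k\big).\tag{A.1}$$
The sum is over those $j\in\mathbb Z^k$ whose cube $h(j+(-1/2,1/2)^k)$ meets $E$.

**Lemma A.2.** *Suppose the outcome has finite support, with all conditional probabilities at least $1/20$. Suppose the signs enter the law only through a term $f(x)\nu$ in $F_{1,x}$, where $\nu$ has total variation at most $2$. Let $\sigma=\sigma_\varepsilon$ be bounded, with $\varepsilon_j\sigma\ge\lambda/4$ on each $E_j$, and put*
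$$R(\pi)=\int\max(\sigma,0)-\int\sigma\pi.$$
*If $n\lambda^2h^k$ is below a small absolute constant, then every procedure satisfies*
$$\operatorname{ave}_\varepsilon\mathbb E_\varepsilon R(\hat\pi)\ge3^{-k}\lambda P(E)/16.$$

**Proof.** The Kullback–Leibler divergence between sample laws that differ in one sign is at most $Cn\lambda^2h^k$. By Pinsker's inequality, their total variation distance is at most $1/2$.

So for each $x\in E_j$, the decision $\hat\pi(x)$ differs from $1\{\varepsilon_j=1\}$ with average probability at least $1/4$. Such an error contributes at least $\lambda/4$ to the nonnegative integrand of $R$.

Finally, at least a third of any interval $[0,\ell]$ lies within $h/4$ of $h\mathbb Z$. Hence $\sum_jP(E_j)\ge3^{-k}P(E)$. $\blacksquare$

### B Proofs of main results

**Proof of Proposition 4.1.** Let $\mathcal K\subset L^2[0,1]$ consist of the differences of two nondecreasing $[0,1]$-valued functions. This set is compact, convex and symmetric, and it contains every $\Delta_x$.

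Cover $\mathcal K$ by $N$ balls of radius $c_1/4$. Any $B$ of positive mass has a subset $B'$, with $P(B')\ge P(B)/N$, on which $\Delta_x$ stays in one ball. The average of $\Delta_x$ over $B'$ has norm at least $c_1/2$. Thus
$$Q^*(B)\ge Q(1_{B'})\ge\big(c_1P(B)/(2N)\big)^2,$$
which is part (i).

For (ii), fix a member $\pi^\circ$ of the family. The points $(4\epsilon)^{-1}\int(\pi-\pi^\circ)\Delta_x$ lie in $\mathcal K$. By alignment and (i), they are at least $\sqrt{c_0/32}$ apart. Compactness bounds their number by a constant. $\blacksquare$

**Proof of Proposition 4.2.** Let $\omega(x,x')=\pm[\Delta_x,\Delta_{x'}]$, with either sign, and fix $\epsilon\in(0,1]$.

*Step 1: finite rank.* I first find a kernel $\omega_J$ as in Lemma A.1, with $|z_i|\le1$ and $|\Omega_{ij}|\le C$, such that
$$J\le C\epsilon^{-\eta},\qquad\|\omega-\omega_J\|_\infty\le\zeta c_1\epsilon/16,\qquad\text{where }\zeta=(200J^6)^{-3}.\tag{B.1}$$
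In case (a), let the $z_i(x)$ be the masses of $\Delta_x$. The error is zero and we can take $\eta=0$.

In case (b), fix any $\eta\in(0,1/200]$. Project the density of $\Delta_x$ onto the first $J$ orthonormal Legendre polynomials. Let the $z_i(x)$ be its coefficients divided by $L_0$. By Jackson's theorem, the $L^2$ projection error is at most $C_lJ^{-l}$ for every $l$. The same order bounds $\|\omega-\omega_J\|_\infty$. Taking $l\ge18+1/\eta$ and $J=\lceil C\epsilon^{-\eta}\rceil$ gives (B.1).

*Step 2: part (i).* Let $P(B)\ge\epsilon$ and $A=A(B)$. By (4.1) and (B.1), replacing $\omega$ by $\omega_J$ changes $A(B)$ by at most $\zeta A/16$. The same is true of $Q(v)$ for every $|v|\le1_B$. Lemma A.1(a) therefore gives
$$Q^*(B)\ge\tfrac78\zeta A.$$
With $\epsilon=P(B)$, this is at least $cP(B)^{3+18\eta}$, which proves (i).

*Step 3: aligned rules have different partial sums.* Let $\pi,\pi'$ be aligned and at distance at least $\epsilon$. Put $u=\pi-\pi'$ and $B=\{u\ne0\}$. By Step 2, the form $Q_J$ built from $\omega_J$ satisfies $Q_J(u)\ge3\zeta A/8$.

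Apply Lemma A.1(b) to $\omega_J$ with $N=\lceil9J^2/\zeta\rceil$. Pairs of individuals in the same interval contribute at most $\zeta A/8$ to $Q_J(u)$. So pairs in different intervals contribute at least $\zeta c_1\epsilon^3/4$.

For two distinct intervals, $\operatorname{sgn}(x_1-x_1')$ is constant. The latter contribution is therefore at most $CN^2J^2\|u\|_*^2$, where
$$\|u\|_*=\max_{i\le J}\ \sup_{0\le w\le1}\Big|\int_{x_1\le w}u\,z_i\Big|.$$
Since $N\le CJ^{20}$, a sufficiently small $c$ gives
$$\|\pi-\pi'\|_*>4\alpha,\qquad\alpha=cJ^{-30}\epsilon^{3/2}.\tag{B.2}$$

*Step 4: counting.* Take a family as in Assumption 3(ii), and fix a member $\pi^\circ$. To each member $\pi$, attach the $2J$ functions
$$\Psi_i^\pm(w)=\int_{x_1\le w}\big((\pi-\pi^\circ)z_i\big)_\pm,$$
where $(\cdot)_\pm$ denotes the positive and negative parts. These functions are nondecreasing and $1$-Lipschitz, with values in $[0,4\epsilon]$.

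Record the integers $\lfloor\Psi_i^\pm(l\alpha)/\alpha\rfloor$ for $0\le l\le1/\alpha$. If two members have the same records, their corresponding functions differ by at most $2\alpha$. Then $\|\pi-\pi'\|_*\le4\alpha$, contradicting (B.2).

Each recorded sequence is determined by the first index, if any, at which it reaches each positive integer up to $4\epsilon/\alpha$. There are at most $(2+1/\alpha)^{4\epsilon/\alpha}$ such sequences. The log-cardinality of the family is thus at most
$$\frac{8J\epsilon}{\alpha}\log(2+1/\alpha)\le CJ^{31}\epsilon^{-1/2}\log(2J/\epsilon)\le C_0\epsilon^{-3/4},$$
because $31\eta<1/4$. $\blacksquare$

**Proof of Lemma 1.** The functions $\pi_{ab}$ and $\pi'_{ab}$ differ on a set of mass at most $2d(\pi,\pi')$. Hölder's inequality gives
$$|(\widetilde W-W)(\pi)-(\widetilde W-W)(\pi')|\le8\delta\,d(\pi,\pi')^\theta.$$
This has two consequences. First, any $\pi^*$ with regret at most $\delta r^\theta$ belongs to $\mathcal C$. Second, every $\pi\in\mathcal C$ satisfies
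$$W(\pi')-W(\pi)\le17\delta\max(d(\pi,\pi'),r)^\theta\quad\text{for all rules }\pi'.\tag{B.3}$$
By maximality, some member of $\hat\Pi$ is within distance $r$ of $\pi^*$. By (B.3), its regret is at most $18\delta r^\theta$.

Now take $\pi,\pi'\in\mathcal C$ at distance $d\ge r$, and let $B=\{\pi\ne\pi'\}$. For $|v|\le1_B$, put
$$p_\pm=(\pi+\pi'\pm v)/2.$$
These functions take values in $[0,1]$ and agree with both rules outside $B$.

Since $P$ has no atoms, each $p_\pm$ is a weak $L^2(P)$ limit of rules that also agree with $\pi$ and $\pi'$ outside $B$. Welfare converges along such sequences, because bounded kernels define compact operators. Hence (B.3) bounds both $W(p_+)-W(\pi)$ and $W(p_-)-W(\pi')$ by $17\delta d^\theta$.

Applying (2.2) twice at the midpoint $(\pi+\pi')/2$ gives
$$Q(v)-Q(\pi-\pi')=2\{W(p_+)+W(p_-)-W(\pi)-W(\pi')\}\le68\delta d^\theta.$$
By the choice of $r$ and Assumption 3(i),
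$$68\delta d^\theta\le c_0d^q/2\le Q^*(B)/2.$$
Taking the supremum over $v$ shows that $\pi$ and $\pi'$ are aligned.

Let $N(\epsilon)$ be the largest size of an $\epsilon$-separated subset of $\mathcal C$. It equals one for $\epsilon>1$. For $r\le\epsilon\le1$, group the members of such a subset around a maximal $2\epsilon$-separated subfamily. Each group is pairwise aligned and has diameter at most $4\epsilon$. Thus
$$\log N(\epsilon)\le\log N(2\epsilon)+C_0\epsilon^{-3/4}.$$
Summing the geometric series finishes the proof. $\blacksquare$

**Proof of Lemma 2.** Put $e_1=e$ and $e_0=1-e$. Given $X_i=x$ and $X_j=x'$, the bias of $\hat\Gamma^{ab}_{ij}$ is
$$\Big(\frac{e_a(x)e_b(x')}{\hat e_a(x)\hat e_b(x')}-1\Big)(\varphi_{ab}-\hat\varphi_{ab})(x,x').$$
By Cauchy–Schwarz, $\sup_\pi|\mathbb E\hat W_n(\pi)-W(\pi)|\le C\delta\delta_e$.

For the centered term, I use Hoeffding's (1963) representation, as do Clémençon, Lugosi and Vayatis (2008) and Terschuur (2025). The U-statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent pairs. By Jensen's inequality, it suffices to bound the expected maximum for one such mean.

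The summands are bounded. For rules at distance $\epsilon$, their difference has second moment at most $C\epsilon$. By Bernstein's maximal inequality (van der Vaart and Wellner, 1996, Lemma 2.2.10), the expected maximum of $N$ such centered differences, in absolute value, is at most
$$C\Big(\sqrt{\epsilon\log(2N)/n}+\log(2N)/n\Big).$$

Chain from a single rule through maximal $2^{-j}$-separated subsets. At the last level $j^*$, where $2^{j^*}\asymp\sqrt n$, use $\Pi$ itself. The total is at most
$$C\sum_{j=0}^{j^*}\big(2^{-j/8}n^{-1/2}+2^{3j/4}n^{-1}\big)\le Cn^{-1/2}.\qquad\blacksquare$$

**Proof of Theorem 1.** Since $q-\theta\ge1$ and $\delta\ge n^{-1/2}$, we have $r\ge n^{-1/2}$. By Lemma 1, $\hat\Pi$ satisfies the hypotheses of Lemma 2. The regret of $\hat\pi$ is at most
$$18\delta r^\theta+2\max_{\pi\in\hat\Pi}|\hat W_n(\pi)-W(\pi)|.$$
The first term is $C\delta^{q/(q-\theta)}$, and Lemma 2 bounds the expectation of the second. $\blacksquare$

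**Proof of Corollary 1.** On half of the sample, apply Theorem 1 to $\tau$ and to $-\tau$, enlarging $\delta$ by a constant factor if necessary. Call the resulting rules $\hat\pi^+$ and $\hat\pi^-$. For $j=0,\dots,n$, let $\pi^{(j)}$ equal $\hat\pi^+$ on $\{x_1\le j/n\}$ and $\hat\pi^-$ elsewhere.

Consecutive values $\tau(\pi^{(j)})$ differ by at most $4/n$. Hence
$$\min_j|\tau(\pi^{(j)})-t|\le\inf_\pi|\tau(\pi)-t|+\{\sup\tau-\tau(\hat\pi^+)\}+\{\tau(\hat\pi^-)-\inf\tau\}+4/n.$$
On the other half, choose the $j$ whose estimated $\tau$ is closest to $t$. An $\epsilon$-separated subset of these rules has at most $1+1/\epsilon$ members. So Lemma 2 applies conditionally on the first half and gives the result. $\blacksquare$

**Proof of Theorem 2.** The upper bounds in (i) and (ii) follow from Corollary 1, Theorem 1 and Proposition 4.1.

For (iii), both SWFs are maximized by $1\{\gamma_1>\gamma_0\}$. The rule $1\{\hat\gamma_1>\hat\gamma_0\}$ loses at most $\sum_a|\hat\gamma_a(x)-\gamma_a(x)|$ in conditional mean at $x$. Its regret is therefore at most $4\delta$. For (iv), plug-in welfare is uniformly within $4\delta$ of welfare, so an approximate maximizer has regret $O(\delta)$.

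In the lower bounds, $\beta\le1/100$ is a small constant, and $\lambda$ and $h$ are below small constants. All conditional probabilities below then exceed $1/20$.

*Step 1: a model with ten incomes.* Let $\iota_j$ be the point mass at $j/10$, and let $U$ be uniform on these ten points. Put
$$\nu_j=\iota_j-2\iota_{j+1}+\iota_{j+2}\quad(j=1,2,5,6),\qquad\nu=\iota_{10}-\iota_9.$$
Direct calculation gives
$$[\nu_2,\nu_1]=[\nu_6,\nu_5]=2,\qquad[\nu,U]=1/5.$$
Apart from reversals of these, all brackets among the six measures vanish.

Let $G_x=U+x_1\nu/100$. For a function $|\psi|\le1/1000$, consider
$$F_{0,x}=G_x,\qquad F_{1,x}=G_x+\beta(\nu_1+x_1\nu_2)+\psi(x)\nu.\tag{B.4}$$
Then $[\Delta_x,\Delta_{x'}]=2\beta^2(x_1-x_1')$. Since $\iint_{B\times B}|x_1-x_1'|\ge P(B)^3/4$, Condition M(a) holds for small $c_1$. So does Condition G. Moreover,
$$\tau(\pi)=\frac1{1500}-\frac25\int(1-2x_1)\psi\,\pi+2\beta^2\iint|x_1-x_1'|\,\pi(x)\pi(x').\tag{B.5}$$
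This is positive for every rule. So for $t\le0$, regret equals $\tau(\pi)-\inf\tau$.

*Step 2: the power of $\delta$ for IGM.* Take $E=\{x_1\le\sqrt\lambda\}$ in (A.1), and put
$$\psi=f-x_1^2(1-2x_1)/2000,\qquad\sigma=(1-2x_1)\psi.$$
Then $\varepsilon_j\sigma\ge\lambda/4$ on $E_j$.

Since $f$ vanishes for $x_1>1/4$, the set $\{\sigma>0\}$ lies in $\{x_1\le C\sqrt\lambda\}$. The last term of (B.5) is therefore at most $C\beta^2\lambda^{3/2}$ for the rule $1\{\sigma>0\}$. That term is nonnegative for every rule, so
$$\tau(\pi)-\inf\tau\ge\tfrac25R(\pi)-C\beta^2\lambda^{3/2}.$$
When $n\lambda^2h^k$ is small, Lemma A.2 bounds the average of $\mathbb ER(\hat\pi)$ below by $3^{-k}\lambda^{3/2}/16$. Fixing $\beta$ small enough leaves worst-case regret at least $c\lambda^{3/2}$.

*Step 3: the power of $\delta$ for inequality.* Use outcomes $\{0,1/2,1\}$. Describe a law by the vector $S=(\mathbb P(Y>0),\mathbb P(Y>1/2))$, so that its Gini welfare is $|S|^2/2$.

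Let $v=(4/5,3/5)$ and $v^\perp=(3/5,-4/5)$. Take $E=[0,\lambda^{1/k}]^k$ in (A.1), and put
$$\rho(x)=\frac1{100k}\sum_{i=1}^kx_i^k,\qquad\sigma=f-\rho,$$
$$S_{0,x}=\tfrac56v,\qquad S_{1,x}=\big(\tfrac56+\sigma(x)\big)v+\beta v^\perp.$$
Condition G holds for $c_1\le\beta/\sqrt2$, and $\varepsilon_j\sigma\ge\lambda/4$ on $E_j$. Writing $\bar\pi=\int\pi$,
$$2W(\pi)=\Big(\frac56+\int\sigma\pi\Big)^2+\beta^2\bar\pi^2.$$

Since $P(100k\rho\le u)\le u$ for all $u\ge0$,
$$\frac{\bar\pi^2}{200k}\le\int\rho\pi\le\lambda\bar\pi+R(\pi).$$
Thus $\bar\pi^2\le C(\lambda^2+R(\pi))$. Comparing $\pi$ with $1\{\sigma>0\}$ gives
$$2(W^*-W(\pi))\ge R(\pi)-C\beta^2(\lambda^2+R(\pi)).$$
For small $\beta$, Lemma A.2 gives worst-case regret at least $c\lambda^2$.

*Step 4: calibration.* In Steps 2 and 3, $P(E)=\lambda^{1/(q-1)}$ and regret is at least $c\lambda^{q/(q-1)}$, with $q=3$ and $q=2$ respectively.

Supply as first steps the true nuisance parameters of the law with $f=0$. Choose $h\le\min_i\ell_i$ small enough for Lemma A.2. The support of $f$ then has mass at most $2^kP(E)$. Also
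$$|\hat\varphi_{ab}-\varphi_{ab}|(x,x')\le C(|f(x)|+|f(x')|).$$
Hence Assumption 2 holds for $\lambda=c\delta^{(q-1)/(q-1+1/m)}$. The regret is at least $c\delta^{q/(q-1+1/m)}$.

*Step 5: the term $n^{-1/2}$.* For IGM, consider the two laws
$$F_{0,x}=G_x+\beta(\nu_1+x_1\nu_5),\qquad F^\pm_{1,x}=G_x+\beta(x_1\nu_2-\nu_6)\pm\lambda x_1\nu.$$
Both have $[\Delta_x,\Delta_{x'}]=-4\beta^2(x_1-x_1')$, so both satisfy M(a). Their Kendall coefficients are positive and equal
$$\tau_\pm(\pi)=\frac1{1500}\pm\frac{2\lambda}5\int(2x_1-1)x_1\pi+4\beta^2\iint|x_1-x_1'|\,\pi(x)(1-\pi(x')).$$
Compare with treating nobody under $+$ and everybody under $-$. The two regrets of any rule sum to at least $\lambda/15$.

For inequality, take $S_0=\frac56v$ and $S_1^\pm=(\frac56\pm\lambda)v'$, where $v'\ne v$ is a fixed unit vector near $v$. Condition G holds for small $c_1$. By convexity of $|S|^2$, the two regrets are at least $c\lambda(1-\bar\pi)$ and $c\lambda\bar\pi$.

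In both cases, supply the first steps of the law with $\lambda=0$, and take $\lambda=cn^{-1/2}$. Assumption 2 holds, and the two sample laws are within total variation $1/2$. One of them therefore has expected regret at least $cn^{-1/2}$. For procedures that ignore the sample, the same argument works with $\lambda=c\delta$.

For M(b), replace $\iota_j$ by a smooth probability density supported in $((j-1)/10,j/10)$. The brackets and likelihood ratios are unchanged, so the IGM lower bound carries over.

*Step 6: parts (iii) and (iv).* Use (B.4) with $\psi=f$, $E=\{x_1\le1/4\}$, $\lambda=c\delta$ and $h$ small. Supply the first steps of the law with $f=0$. Then
$$\gamma_0(x)=0.55+x_1/1000,\qquad\gamma_1=\gamma_0+f/10.$$
With $\sigma=f$, additive regret is $R(\pi)/10$.

For IOp, note that $f$ vanishes outside $\{x_1\le1/3\}$. If $x_1\le1/3$ and $x_1'\ge2/3$, the smaller conditional mean is at $x$ under every rule. Every pair contributes a nonnegative amount to regret, and these pairs alone contribute at least $R(\pi)/30$. Lemma A.2 now proves (iii).

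For (iv), keep this $f$ and set $\beta=0$. Take $\psi=f$ in (B.5) and $\rho=0$ in Step 3. In each case, regret is at least a constant times the corresponding $R(\pi)$. Lemma A.2 gives the lower bound $c\delta$. $\blacksquare$

**Proof of Corollary 2.** For the lower bounds, use Steps 2, 3 and 6 above with $h=n^{-1/(2s+k)}$ and $\lambda=ch^s$. These steps do not require $h\le\min_i\ell_i$. The function $f$ has bounded Hölder norm, and all other dependence on $x$ is polynomial. Also $n\lambda^2h^k=c^2$, so Lemma A.2 applies. Regret is at least $c\lambda^\chi$, and Step 5 supplies the term $n^{-1/2}$.

For the upper bounds, use half the sample to build a first step. Partition $[0,1]^k$ into cubes of side $h\asymp(\log n/n)^{1/(2s+k)}$. On each cube, project $x\mapsto F_{a,x}(y)$ onto polynomials of degree at most $\lfloor s\rfloor$. The approximation error is at most $Ch^s$.

In a bounded rescaled basis, each coefficient is the mean of a variable $w(X)1\{D=a,Y\le y\}$. Here $w$ is known, supported on the cube, and bounded by $Ch^{-k}$. Estimate the coefficient by a sample mean.

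Splitting $w$ into positive and negative parts gives processes that are monotone in $y$. Apply Bernstein's inequality at $n$ quantiles of each mean function and at their left limits. A union bound and monotonicity give, with probability at least $1-1/n$,
$$\sup_{a,x,y}|\hat F_{a,x}(y)-F_{a,x}(y)|\le C\Big(h^s+\sqrt{\log n/(nh^k)}\Big)\le Ch^s.$$

Taking running maxima, clipping, and setting the value at $1$ to one turns the estimates into distribution functions without increasing this error. Rounding to a fine grid lets the first step take countably many values, which ensures measurability of the procedure.

Both kernels $g$ are bounded and monotone in each outcome. So the implied $\hat\varphi_{ab}$ and $\hat\gamma_a$ have uniform error at most $Ch^s$. Apply the upper bounds of Theorem 2 to the other half of the sample, with $m=\infty$. The exceptional event contributes $O(1/n)$. $\blacksquare$

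**Proof of Proposition 5.1.** The derivative $\partial_{x_1}[\Delta_x,\Delta_{x'}]$ is continuous, and it is nonzero on the diagonal. So it is bounded away from zero whenever $x$ and $x'$ lie in the same cube of a sufficiently fine fixed grid.

Given $B$, let $B'$ be its largest intersection with one cube, so that $P(B')\ge cP(B)$. For $x'\in B'$, integrating first in $x_1$ gives
$$P\big(x\in B':|[\Delta_x,\Delta_{x'}]|\le u\big)\le Cu.$$
Taking $u=P(B')/(2C)$ shows that $\int_{B'}|[\Delta_x,\Delta_{x'}]|\,P(dx)\ge P(B')^2/(4C)$. Integrating over $x'\in B'$ proves (4.1). $\blacksquare$

## References

Ai, C., Z. Wu and Z. Zhang (2026). Data-automated policy learning for nonlinear welfare. arXiv:2606.01659.

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica* 89.

Audibert, J.-Y. and A. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.

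Balakrishnan, S., E. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Clémençon, S., G. Lugosi and N. Vayatis (2008). Ranking and empirical minimization of U-statistics. *Annals of Statistics* 36.

Efros, A. and B. Shklovskii (1975). Coulomb gap and low temperature conductivity of disordered systems. *Journal of Physics C* 8.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications* 47.

Fan, Y., Y. Qi and G. Xu (2025). Policy learning with α-expected welfare. arXiv:2505.00256.

Gohberg, I. and M. Krein (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. AMS.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

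Kitagawa, T. and A. Tetenov (2021). Equality-minded treatment choice. *Journal of Business & Economic Statistics* 39.

Luedtke, A. and A. Chambaz (2017). Faster rates for policy learning. arXiv:1704.06431.

Manski, C. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica* 72.

Mbakop, E. and M. Tabord-Meehan (2021). Model selection for treatment choice: Penalized welfare maximization. *Econometrica* 89.

Qian, M. and S. Murphy (2011). Performance guarantees for individualized treatment rules. *Annals of Statistics* 39.

Simon, B. (2005). *Trace Ideals and Their Applications*, 2nd ed. AMS.

Terschuur, J. (2025). Locally robust policy learning: Inequality, inequality of opportunity and intergenerational mobility. arXiv:2502.13868.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
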